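# Universality of Identification Formulas in Relational Causal Models with Shared Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can use a causal effect if it is *identifiable*, so that the distribution of the data determines it, and *estimable*, so that samples reveal it. In standard causal models with finite domains and positive observational data, the first property implies the second, because identification formulas are rational. We study these formulas in the relational structural causal models of Ejaz & Bareinboim (2026) when objects share unobserved confounders. We use a family of acyclic relational graphs with binary attributes, one fully observed skeleton, and strictly positive distributions.

First, we show that the restrictions of identification formulas to rational polynomial families of distributions are, up to rescaling, exactly the functions with an effectively analytic graph. In one example, along a curve of distributions, an identifiable effect is 0.99 when an observed probability is rational and 0.01 otherwise. It has no consistent estimator. Next, for confounders with $k$ states and probabilities bounded below, we show that the worst-case sample complexity is doubly exponential in a power of $k$. Finally, with finite domains and no confounding between objects, identifiable effects are estimable at a polynomial rate under the same positivity condition.

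## 1. Introduction

A city mounts the same model of detector at every junction. Neighbouring detectors stand in the same fog, which nobody records, and their readings make cars brake. Since the devices are alike, what happens at one junction says something about what would happen at another. *Relational structural causal models* (RSCMs) formalize this reuse of mechanisms (Ejaz & Bareinboim, 2026; henceforth EB). Anyone who learns an effect in such a model faces two problems.

The first is identification: does the distribution of the data determine the effect? For standard causal graphs, a positive answer always comes with a formula built from sums, products and quotients (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). EB define relational identification for arbitrary confounding, and their symbolic criteria give formulas of the same kind.

The second is estimation. EB give a neural method that is complete for identification from exact distributions, and they run it on samples. It assumes finite domains, bounded neighbourhoods, and *$\rho$-Markovianity*, meaning that no confounder is shared between objects. One might hope that a richer architecture would remove the last assumption.

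Earlier work shows that identification formulas can be ill-conditioned (Schulman & Srivastava, 2016), discontinuous (Maclaren & Nicholson, 2019), or not given by one rational function (Kivva et al., 2026). It does not say which formulas mechanism sharing can produce. We answer this question. The answer shows that, without $\rho$-Markovianity, no method can estimate all identifiable effects.

**Contributions.**

1. **Universality.** In Sec. 3, for a family of graphs with binary attributes, we characterize the restrictions of identification formulas to polynomial families of positive distributions (Thm. 3.3). Every effectively Borel function into $[0,1]$ occurs, up to rescaling. Sec. 4 describes the construction.
2. **Impossibility of estimation.** We obtain an identifiable effect for which every estimator, at some positive model, has limit superior of expected error at least 0.49 (Cor. 3.4).
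3. **Restricted confounding.** In Sec. 5, assuming probabilities bounded below, we prove a polynomial rate for finite-domain $\rho$-Markovian graphs (Prop. 5.1). For our graphs with $k$-state confounders, we prove doubly exponential upper and lower bounds (Thm. 5.2).

These are worst-case results, and the examples are very large. Related work is in Sec. A, proofs are in Sec. B, and scope is discussed in Sec. C.

## 2. Preliminaries

**Notation.** Integrals are over powers of $[0,1]$ with Lebesgue measure, and $\bar u$ denotes a tuple. A distribution on a finite set is viewed as a vector.

**Relational structural causal models.** A schema lists types of objects, relations and attributes. A skeleton $\rho$ is a finite instance of the schema, with observed variables $\mathbf V_\rho$. An RSCM has one mechanism per attribute and one noise law per exogenous variable, reused by all objects of a type. A mechanism may read *relational parents*, which are multisets of variables of the objects selected by a first-order constraint.

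The relational causal graph $\mathcal G$ records these constraints on its edges, for both endogenous and exogenous parents (EB, Def. 4.1). An RSCM is *consistent* with $\mathcal G$ if it uses only the parents and constraints so recorded. Mechanisms are measurable, and noise takes values in standard Borel spaces.

**Identification and estimation.** A query is *identifiable* if any two consistent RSCMs with equal, strictly positive source distributions give it the same value (EB, Def. 4.2). An *estimator* $\hat Q_n$ receives $n$ independent draws from each source distribution. It may be randomized and need not be computable.

**Effectively analytic sets.** Let $\psi$ be a sentence of first-order arithmetic with extra relation symbols, among them unary $B_1,\dots,B_j$. Each interpretation of the extra symbols that makes $\psi$ true in $\mathbb N=\{0,1,\dots\}$ gives a point
$$\Big(\sum_{i\in B_1}2^{-i-1},\dots,\sum_{i\in B_j}2^{-i-1}\Big)\in[0,1]^j .$$
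A set is *effectively analytic*, or $\Sigma^1_1$, if it is the set of all such points for some $\psi$. This class contains the arithmetical sets. It is closed under computable preimages and under existential quantification over sequences. The total functions with $\Sigma^1_1$ graphs are the *effectively Borel* functions (Moschovakis, 2009).

## 3. Defining and Characterizing Identification Formulas

### 3.1 Defining Identification Formulas

Our graphs are relational versions of the bow, in which $X$ affects $Y$ and is confounded with it.

**Definition 3.1 (Slotted bow).** The schema has sites, sensors and outcomes. Sensors have a binary attribute $X$, outcomes have a binary attribute $Y$, and sites carry only an exogenous variable $U$. The relations are $\mathsf{Read}_i(\text{sensor},\text{site})$ and $\mathsf{Feed}_i(\text{sensor},\text{outcome})$ for $i\le d$, and $\mathsf{At}(\text{outcome},\text{site})$.

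Each relation defines a *slot*: a relational parent that selects the unique neighbour along that relation, and is empty if there is no unique neighbour. The graph $\mathcal G_d$ allows the mechanisms
$$X\gets f_X(U_{\mathsf{Read}_1},\dots,U_{\mathsf{Read}_d},U_X),\qquad Y\gets f_Y(X_{\mathsf{Feed}_1},\dots,X_{\mathsf{Feed}_d},U_{\mathsf{At}},U_Y),$$
where $U_X$ and $U_Y$ are private to the object.

This graph has no directed cycles and no aggregators. Its domains are finite, and its multisets have size at most one. Of the three assumptions in Sec. 5 of EB, it violates only $\rho$-Markovianity. We say that a sensor *fires* when $X=1$.

**Definition 3.2 (Identification formula).** A *bow problem* consists of $\mathcal G_d$, a skeleton $\rho$, and a query $Q=P(o.Y=1\mid do(\mathbf x^*))$, where $\mathbf x^*$ assigns values to the parents of an outcome $o$ in $\rho$. The source is the observational distribution $P(\mathbf v_\rho)$.

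Let $\mathcal P$ be the set of strictly positive distributions induced on $\rho$ by consistent RSCMs. If $Q$ is identifiable, its *identification formula* is the map $\Phi:\mathcal P\to[0,1]$ with $Q=\Phi(P)$.

### 3.2 Limits of Estimating Identifiable Effects

**Theorem 3.3 (Universality).** *Fix a rational $\varepsilon\in(0,\frac12)$ and a partial function $\varphi$ from $[0,1]^j$ to $[0,1]$. The following are equivalent.*

1. *The graph of $\varphi$ is $\Sigma^1_1$.*
2. *There are an identifiable bow problem and strictly positive distributions $P_t$, $t\in[0,1]^j$, with these properties. The entries of $P_t$ are polynomials in $t$ with rational coefficients. We have $P_t\in\mathcal P$ exactly when $t\in\operatorname{dom}\varphi$, and then*
$$\Phi(P_t)=\varepsilon+(1-2\varepsilon)\,\varphi(t).$$

*In (2), each $t_l$ can be taken to be a rational affine function of the firing probability of one sensor.*

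The query is identifiable over *all* positive models of the graph. No mechanism is assumed known.

**Example 1 (A Dirichlet effect).** Take $\varepsilon=0.01$, and let $\varphi$ be the indicator of the rationals. Its graph is arithmetical. Along the curve $P_t$, the effect is 0.99 if a certain sensor fires with rational probability, and 0.01 otherwise. By compactness, all entries of $P_t$ stay above one positive constant. □

**Corollary 3.4 (Impossibility of estimation).**

1. *In Ex. 1, for every sequence of estimators there is a $t$ with $\limsup_n \mathbb E_{P_t}|\hat Q_n-\Phi(P_t)|\ge0.49$.*
2. *There is an identifiable bow problem for which no finite number of nested limits suffices. That is, for no $h$ is there an array of estimators, each using finitely many samples, with $\lim_{n_1}\cdots\lim_{n_h}\mathbb E_P\hat Q_{n_1,\dots,n_h}=\Phi(P)$ on $\mathcal P$.*

The bound in (1) is sharp, since the constant guess $\frac12$ attains it. Part (2) covers schemes that let the sample size grow, then tighten a tolerance, then enlarge a network, and so on.

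## 4. Construction Machinery

We identify the effect in two ways. The first is a ratio, like the one used with an instrumental variable.

**Example 2 (Cancelling a confounded selector).** Let sensors $X_1,X_2$ read sites other than the outcome's site. Let a third sensor $S$ read all these sites and the outcome's site. Build four separate blocks in which the outcome receives the treatment $\mathbf x^*$ on the events
$$\{S=1,X_1=1\},\quad\{S=1,X_2=1\},\quad\{S=0,X_1=1,X_2=0\},\quad\{S=0,X_1=0,X_2=1\}.$$
Spare slots are filled with independent sensors, on which we condition. With signs $+,-,+,-$, the four indicators sum to $X_1-X_2$, which does not involve $S$. Hence the data determine $Q\cdot\mathbb E[X_1-X_2]$. □

We extend this example so that the data determine $Q\cdot\Delta$ for a chosen observable polynomial $\Delta$. When $\Delta=0$ the ratio fails. We choose $\Delta$ so that its vanishing forces the hidden mechanisms to solve a system of equations, and these equations give the second way to identify $Q$.

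**Definition 4.1 (Kernel system).** A *kernel system* has finitely many unknown measurable functions $W:[0,1]^r\to[0,1]$, with $r\ge0$, and finitely many equations
$$\int p(\bar u,\bar v)\,d\bar v=0\quad\text{for almost every }\bar u.$$
Here $p$ is a rational polynomial in evaluations of the unknowns, each at a tuple of distinct variables. Either of $\bar u,\bar v$ may be empty. The system *defines* the set of values that a designated tuple of nullary unknowns takes over all solutions.

Products of integrals are allowed, since they can be written with fresh variables.

**Lemma 4.2 (Expressivity of kernel systems).** *Every $\Sigma^1_1$ subset of $[0,1]^j$ is defined by a kernel system.*

**Proposition 4.3 (From kernel systems to effects).** *Suppose a kernel system defines the graph of a partial function $\varphi$. Then statement (2) and the last sentence of Thm. 3.3 hold.*

*Suppose also that some solution for $t$ is constant on the boxes of a partition of $[0,1]$ into $k\ge2$ intervals, with each unknown taking at most $k$ values. Then $P_t$ is induced by an RSCM whose site variable has $O(k)$ states. The constant depends only on the system and $\varepsilon$.*

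The main difficulty is that all of $\mathbf V_\rho$ is observed. The data must certify that the equations hold while revealing nothing about their solution except $t$. Otherwise an estimator could read $\varphi(t)$ from some other observed probability.

## 5. Estimation under Restricted Confounding

Under $\rho$-Markovianity, these phenomena do not occur.

**Proposition 5.1 ($\rho$-Markovian formulas).** *Consider any $\rho$-Markovian graph with finite attribute domains, finitely many source distributions collected in a vector $P$, and an identifiable query $P(\mathbf y\mid do(\mathbf x))$ on a target skeleton. Its identification formula is semialgebraic. For each $\gamma>0$, it is Hölder continuous where all entries of $P$ are at least $\gamma$. On that class it is estimable at rate $n^{-a}$ for some $a>0$.*

Another restriction keeps shared confounders but bounds their domains. For an identifiable bow problem, consider the RSCMs whose site variable has at most $k$ states and whose observational probabilities are all at least $\gamma$. Let $n(k,\gamma,\zeta)$ be the least sample size at which some estimator has error at most $\zeta$, with probability at least $\frac23$, in each of them.

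**Theorem 5.2 (Confounders with $k$ states).**

1. *For every identifiable bow problem and fixed rational $\gamma,\zeta>0$, we have $n(k,\gamma,\zeta)\le2^{2^{\mathrm{poly}(k)}}$.*
2. *There are one identifiable bow problem and constants $\gamma,c>0$ with $n(k,\gamma,0.48)\ge2^{2^{ck}}$ for all large $k$.*

In (2), the graph, skeleton and query stay fixed. Only the hidden domain grows.

## 6. Conclusions

With shared confounders, identification formulas on finitely many binary variables can reproduce any function with a $\Sigma^1_1$ graph (Thm. 3.3). Identifiable effects therefore need not be estimable (Cor. 3.4). Bounding the confounders restores estimation at a doubly exponential worst-case cost (Thm. 5.2), while $\rho$-Markovianity gives a polynomial rate (Prop. 5.1). Any general estimation guarantee beyond the $\rho$-Markovian case needs an assumption in addition to identifiability and positivity.

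# Appendices

## A. Background and Related Works

**Identification formulas.** The closest result we know is that of Kivva et al. (2026). They give a query that is identifiable from overlapping marginals of binary variables but is computed by no everywhere-defined rational function. Their formula solves a linear system, so it is still semialgebraic. Weinstein & Blei (2024) show that repeated mechanisms make additional effects identifiable in hierarchical models. We know of no earlier non-semialgebraic formula for a nonparametric causal graph with finitely many observed variables of finite domain.

**Identifiability and estimability.** Schulman & Srivastava (2016) study condition numbers. Maclaren & Nicholson (2019) and Bellot (2026) study discontinuity and instability. Discontinuity alone does not exclude pointwise consistency, which Cor. 3.4 does. Testing rationality from samples goes back to Cover (1973), and the category argument we use is classical (Dembo & Peres, 1994). Our contribution is to make such a function the formula of an identifiable effect.

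**Graph limits and probability logic.** Forcing structure through sums of squares of densities, including parts of geometrically decreasing size, comes from finitely forcible graphons (Lovász & Szegedy, 2011; Cooper et al., 2018). Hatami & Norine (2011) encode arithmetic in densities. Hoover (1978) and Abadi & Halpern (1994) encode it in probability logics, which have strict inequalities. We have only equations, and we obtain strictness from the four-cycle statistic of quasirandomness (Chung et al., 1989).

**Randomized encodings.** The telescoping masks in Lemma B.2 are a standard cryptographic device (Kilian, 1988; Ishai & Kushilevitz, 2000).

## B. Further Results and Proofs

Except when counting states, we take each site variable to be uniform on $[0,1]$. This loses nothing, since every standard Borel law is a measurable image of the uniform law.

### B.1 Proofs for Sec. 3

**Proof of Thm. 3.3.** The implication (1)⇒(2) and the last sentence follow from Lemma 4.2 and Prop. 4.3.

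For (2)⇒(1), it suffices to show that the graph of $\Phi$ is $\Sigma^1_1$. Indeed, the graph of $\varphi$ is its preimage under a rational polynomial map.

Average out the private noise. An RSCM then gives finitely many $[0,1]$-valued functions of site values. For sensors there is one for each choice of occupied slots and of coincidences among their sites. For outcomes there is one for each choice of occupied slots and of parent values. Every such collection comes from an RSCM, because distinct sites have distinct values almost surely.

Both $P$ and $Q$ are integrals of products of these functions and their complements. They are therefore Lipschitz in the $L^1$ norm. Code each function by a sequence of rational step functions whose $n$th increment has norm at most $2^{-n}$. The statement "this is a valid code, its values converge to $(P,Q)$, and $P>0$" is arithmetical. Quantifying existentially over codes gives the graph of $\Phi$. ∎

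**Proof of Cor. 3.4.** (1) Clip the estimators to $[0,1]$, which cannot increase their error. Then $g_n(t)=\mathbb E_{P_t}\hat Q_n$ is a polynomial in $t$. If the claim fails, then $\liminf g_n(t)>\frac12$ for rational $t$, and $\limsup g_n(t)<\frac12$ for irrational $t$. So the irrationals of $[0,1]$ equal
$$\bigcup_{k,N}\ \bigcap_{n\ge N}\{t:g_n(t)\le\tfrac12-\tfrac1k\}.$$
This is a countable union of closed sets, contrary to Baire's theorem.

(2) Consider the binary sequences $0^e1B$ such that the $e$th arithmetical sentence with one extra predicate is true of $B$. This set and its complement are $\Sigma^1_1$, and it has no finite Borel rank (Moschovakis, 2009). Embed it in the middle-thirds Cantor set, and apply Thm. 3.3 to its indicator. An $h$-fold pointwise limit of polynomials has Baire class at most $h$, so its level sets have finite Borel rank. Hence it cannot equal $\Phi(P_t)$. ∎

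### B.2 Proofs for Sec. 4

#### B.2.1 Kernel systems

Call an unknown *Boolean* if the system includes the equation $W^2=W$. For a Boolean $K$ of two variables, put $\tilde K=2K-1$ and
$$C_4(K)=\iint\Big(\int\tilde K(v,w)\tilde K(v',w)\,dw\Big)^2dv\,dv'.$$

**Lemma B.1.** *We always have $C_4(K)>0$. For each $h$, some $K$ with $2^h$ equal steps has $C_4(K)=2^{-h}$.*

*Proof.* The integral operator $T$ with kernel $\tilde K$ is nonzero, so $TT^*\ne0$. The number $C_4(K)$ is the squared Hilbert–Schmidt norm of $TT^*$. For the second claim, let $\tilde K$ be a Hadamard matrix of order $2^h$. The inner integral is then 1 when $v,v'$ lie in the same step, and 0 otherwise. ∎

**Proof of Lemma 4.2.** Let $\psi$ describe the set. Treat addition and multiplication as extra relations, and add their recursive definitions to $\psi$. The only fixed relations are then zero, successor and equality. Rewrite $\psi$ using $\neg,\wedge,\exists$, with no variable repeated inside an atom.

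*The natural numbers.* Take a unary unknown $M$ and Boolean unknowns $Z,S,E$, with
$$\begin{aligned}
Z(u)(2M(u)-1)&=0, & \textstyle\int Z&=\tfrac12,\\
S(u,v)(M(u)-2M(v))&=0, & \textstyle\int S(u,v)\,dv&=\tfrac12M(u),\\
E(u,v)(M(u)-M(v))&=0, & \textstyle\int E(u,v)\,dv&=M(u).
\end{aligned}$$
Let $\Omega_i=\{M=2^{-i-1}\}$. The first line gives $|\Omega_0|\ge\frac12$. The second gives $|\Omega_i|\ge2^{-i-1}$ by induction. These bounds sum to one, so they are equalities.

Call $i$ the *index* of the points of $\Omega_i$. Comparing supports and integrals shows that $Z,S,E$ are, almost everywhere, zero, successor and equality of indices.

*Extra relations.* For each extra relation, take a Boolean unknown $R$ with
$$(R(\bar u)-R(\bar v))\textstyle\prod_lE(u_l,v_l)=0.$$
Then $R$ depends only on indices, almost everywhere. It therefore determines a relation on $\mathbb N$.

*Subformulas.* Give each subformula $\theta$ a Boolean unknown $R_\theta$ in its free variables. For atoms, use the unknowns above. Impose $R_{\neg\theta}=1-R_\theta$ and $R_{\theta\wedge\theta'}=R_\theta R_{\theta'}$.

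For $\theta=\exists y\,\theta'$, write $I(\bar u)=\int R_{\theta'}(\bar u,v)\,dv$. Add a Boolean unknown $K_\theta$ and an unknown $\kappa_\theta$, with
$$(1-R_\theta(\bar u))\,I(\bar u)=0,\qquad R_\theta(\bar u)\,C_4(K_\theta(\bar u,\cdot,\cdot))=\kappa_\theta(\bar u)\,I(\bar u).$$
By Lemma B.1, these equations force $R_\theta=1$ exactly where $I>0$. Every $\Omega_i$ has positive measure. So, by induction, $R_\theta$ is almost everywhere the truth value of $\theta$ at the indices.

Finally, impose $R_\psi=1$, and set the $l$th designated unknown equal to $\int B_l$. Every solution then gives a point of the required set.

*The converse.* Given an interpretation satisfying $\psi$, take the $\Omega_i$ to be intervals and the $R_\theta$ to be truth values. On each box of indices with $I>0$, choose $h$ with $2^{-h}\le I$. Take $K_\theta$ from Lemma B.1, and put $\kappa_\theta=2^{-h}/I$. Elsewhere put $K_\theta=\kappa_\theta=0$. This solves the system. ∎

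#### B.2.2 A certificate that reveals only $t$

Fix a system that defines the graph of $\varphi$ through unknowns $(t_1,\dots,t_j,z)$. Put
$$\delta=\frac\varepsilon2,\qquad\beta(z)=\frac{\delta+(1-2\varepsilon)z}{1-2\delta}.$$
For $z\in[0,1]$ we have
$$\delta\le\beta(z)\le1-\delta,\qquad\delta+(1-2\delta)\beta(z)=\varepsilon+(1-2\varepsilon)z.\tag{1}$$

The sensor mechanism sees which slots are occupied, so it can implement several functions. A *kind* $\mathsf k$ of arity $r$ is a block of $r+1$ slots, disjoint from the blocks of other kinds. A sensor of this kind fills exactly that block, with distinct sites. The last of these is its *own site*. Let $f_{\mathsf k}(\bar u)$ be its firing probability given the values of the first $r$ sites.

A *pattern* $H$ is a finite set of such sensors, together with their sites, in which no sensor reads another's own site. Its *moment* $\mu(H)$ is the probability that all its sensors fire. This is the integral of the product of their functions $f_{\mathsf k}$. Moments multiply over disjoint unions.

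**Lemma B.2 (Certificate).** *There are finitely many kinds, patterns $H_1,\dots,H_N$, and signs $\sigma_i$ with the following properties. The kinds include unary $\mathsf c,\mathsf t_1,\dots,\mathsf t_j$ and binary $\mathsf h_0,\mathsf h_1$. Write $\Delta=\sum_i\sigma_i\mu(H_i)$.*

*(a) Suppose an RSCM has $\eta:=2\int f_{\mathsf c}>0$ and $\Delta=0$. Put $t_l=\frac2\eta\int f_{\mathsf t_l}-1$. Then $t\in\operatorname{dom}\varphi$, and $\beta=\beta(\varphi(t))$ satisfies*
$$(1-\beta)\int f_{\mathsf h_0}(w,v)\,dv+\beta\int f_{\mathsf h_1}(w,v)\,dv=\delta\eta\quad\text{for almost every }w.\tag{2}$$

*(b) For all $t\in[0,1]^j$ there are laws $\lambda_{i,t}$ on $\{0,1\}^{H_i}$, with entries that are rational polynomials in $t$. They give the all-ones vector $\mathbf 1$ positive probability. For every $\eta\in(0,1)$,*
$$\textstyle\sum_i\sigma_i\,\eta^{|H_i|}\lambda_{i,t}(\mathbf 1)=0.$$

*(c) If $t\in\operatorname{dom}\varphi$, there are $\{0,1\}$-valued functions $b_{\mathsf k}$ whose evaluations at the sensors of $H_i$ have law $\lambda_{i,t}$. They satisfy $\int b_{\mathsf c}=\frac12$ and $\int b_{\mathsf t_l}=\frac{1+t_l}2$. With $\beta=\beta(\varphi(t))$,*
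$$b_{\mathsf h_1}(w,v)=\mathbb 1[w<\beta,\ v<\tfrac\delta\beta],\qquad b_{\mathsf h_0}(w,v)=\mathbb 1[w\ge\beta,\ v<\tfrac\delta{1-\beta}].$$

*Proof idea.* We turn the total error of the system into the mean of one product of signs. We mask each factor, test the masked factors one at a time, and test that their product has mean zero.

*Proof.* **Step 1: one equation in signs.** We use $\pm1$-valued functions $\chi_{\mathsf k}=2b_{\mathsf k}-1$. For each unknown $W$ of arity $r$, add a kind of arity $r+1$, and substitute
$$W(\bar u)=\tfrac12+\tfrac12\int\chi_W(\bar u,v)\chi_{\mathsf c}(v)\,dv.\tag{3}$$
This value always lies in $[0,1]$. Add the equations
$$t_l=\int\chi_{\mathsf t_l},\qquad(1-\beta(z))\int b_{\mathsf h_0}(w,v)\,dv+\beta(z)\int b_{\mathsf h_1}(w,v)\,dv=\delta.\tag{4}$$

Sum the integrated squared errors of all equations, and expand using fresh integration variables. After clearing denominators and repeating terms, the result is a positive multiple of
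$$\Gamma=\sum_a e_a\,\mathbb E\prod_{i\in I_a}\xi_i,\qquad e_a=\pm1.$$
Here $\xi_1,\dots,\xi_J$, with $J\ge2$, are evaluations of the functions $\chi_{\mathsf k}$ at subtuples of one tuple of independent uniform variables. Thus $\Gamma=0$ exactly when all the equations hold.

By doubling the terms and adding cancelling pairs, we may assume that $a$ ranges over $\{\pm1\}^g$ and that $e_{(1,\dots,1)}=1$.

**Step 2: masks.** Extend the tuple by $g+J$ fresh variables. Evaluate $\chi_{\mathsf c}$ on them to obtain an index $a\in\{\pm1\}^g$ and masks $r_1,\dots,r_J$. Put $r_0=r_J$ and
$$F_i=r_{i-1}\,r_i\,\xi_i^{\mathbb 1[i\in I_a]}\,e_a^{\mathbb 1[i=1]}.$$
The masks cancel in the product. So if $\int\chi_{\mathsf c}=0$, then
$$\mathbb E\textstyle\prod_iF_i=2^{-g}\,\Gamma.\tag{5}$$
Add $J$ kinds that read the whole extended tuple, and call their signs $T_1,\dots,T_J$.

**Step 3: tests.** We use three sorts of test pattern, each with one check.

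| Sensors in the test | Check |
|---|---|
| Four sensors of one kind $\mathsf k$ with the same arguments, for each kind | $\int f_{\mathsf k}^2(f_{\mathsf k}-\eta)^2=0$ |
| The sensors for $a,r_{i-1},r_i,\xi_i,T_i$, for each $i$ | $\mathbb E[T_iF_i]-1=0$ |
| The sensors for $T_1,\dots,T_J$ | $\mathbb E\prod_iT_i=0$ |

To read the last two checks in an arbitrary RSCM, write the integrand as a multilinear polynomial in the signs of the test. Then substitute $\chi_{\mathsf k}=2f_{\mathsf k}/\eta-1$, where $\eta=2\int f_{\mathsf c}$.

After multiplication by a power of $\eta$, each check is a rational polynomial in moments of subpatterns of tests. Let $\Delta$ be the sum of the squares of these polynomials, with denominators cleared. Expanding gives $\Delta=\sum_i\sigma_i\mu(H_i)$, where each $H_i$ is a disjoint union of subpatterns of tests.

**Proof of (a).** If $\Delta=0$, every check holds. The first gives $f_{\mathsf k}=\eta b_{\mathsf k}$ almost everywhere, with $b_{\mathsf k}$ Boolean. The definition of $\eta$ then gives $\int\chi_{\mathsf c}=0$. The second check gives $T_i=F_i$ almost everywhere. The third check and (5) give $\Gamma=0$.

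Hence (3) solves the system and (4) holds. In particular $z=\varphi(t)$. Multiplying the second equation of (4) by $\eta$ gives (2).

**Proof of (b).** Assign to the bits of kind $\mathsf t_l$ the mean $\frac{1+t_l}2$, to those of kinds $\mathsf h_0,\mathsf h_1$ the mean $\delta$, and to all others the mean $\frac12$. Define a law for each test:

- In the first sort, the four bits are equal and have the assigned mean.
- In the second sort, the signs $a,r_{i-1},r_i,\xi_i$ are independent, their bits have the assigned means, and $T_i=F_i$.
- In the third sort, the law is uniform.

Each law gives $\mathbf 1$ positive probability. For the second sort, this uses $e_{(1,\dots,1)}=1$. Let $\lambda_{i,t}$ be the product of the marginals of these laws over the constituent subpatterns of $H_i$.

Now let each sensor whose bit is 1 fire independently with probability $\eta$. The resulting moments satisfy every check. This gives the identity in (b).

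**Proof of (c).** Take a solution for $t$. Let $b_{\mathsf c}=\mathbb 1_{[0,1/2)}$ and $b_{\mathsf t_l}=\mathbb 1_{[0,(1+t_l)/2)}$, and take $b_{\mathsf h_0},b_{\mathsf h_1}$ as stated. Put $\chi_W(\bar u,v)=\chi_{\mathsf c}(v)$ if the fractional part of $2v$ is less than $W(\bar u)$, and $-\chi_{\mathsf c}(v)$ otherwise. Put $T_i=F_i$.

Then (3) and (4) hold, so $\Gamma=0$. All bits have their assigned means, and the first two sorts of test have their assigned laws.

The vector $(r_{i-1}r_i)_i$ is uniform among sign vectors with product 1, and it is independent of $(a,\xi)$. So $(T_i)_i$ is uniform given its product. By (5), that product has mean zero. Hence the third test has the uniform law. ∎

#### B.2.3 Hiding the outcome

Let $H$ be the disjoint union of $H_1,\dots,H_N$ and $N+2$ further sensors of kind $\mathsf c$. Call these further sensors *switches*, and name them $+,-,1,\dots,N$. Let $m=|H|$, and identify a vector $x\in\{0,1\}^m$ with its set of firing sensors.

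For $\sigma\in\{+,-\}$, let $A_\sigma$ consist of the vectors $x$ of two sorts:

- the only firing switch is $\sigma$; or
- the firing switches are exactly $\sigma$ and some $i$ with $\sigma_i=\sigma$, and all of $H_i$ fires.

Put $A=A_+\cup A_-$ and $G=\mathbb 1_{A_+}-\mathbb 1_{A_-}$. Let $\mathbf X$ be the firing vector of $H$, and let $\pi=\int f_{\mathsf c}$. In every RSCM, independence of the disjoint parts gives
$$\mathbb E\,G(\mathbf X)=\pi^2(1-\pi)^N\Delta.\tag{6}$$

For $x\in A_\sigma$ other than $\{\sigma\}$, define its *parent* $x^\circ\in A_\sigma$. Turn off the numbered switch if one fires, and otherwise turn off the first firing sensor that is not a switch. This makes $A_\sigma$ a tree with root $\{\sigma\}$.

Write $[x]$ for the unit mass at $x$. The *moves* are the following signed measures:

- $[x]-[x^\circ]$, for each non-root $x\in A$;
- $[\{+\}]+[\{-\}]-[\emptyset]$;
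- $[x]$, for each $x\notin A$.

Pad this list with zero measures, and index it as $\nu_s$ with $s\in\{0,1\}^R$. A *cell* is a vertex or an edge of the cube $\{0,1\}^m$. A cell $C$ is *blind to $s$* if $\nu_s(C)=0$.

**Lemma B.3 (Moves).**

*(a) For every $s$, the function $G$ is a linear combination of indicators of cells blind to $s$.*

*(b) Every law $p$ with $\mathbb E_pG=0$ can be written as $\sum_s\alpha_s\nu_s$. The coefficients $\alpha_s\ge0$ are fixed integer linear forms in $p$, and*
$$L(x):=\sum_s\alpha_s|\nu_s(x)|\le p(x)+2p(\{x':x'\supsetneq x\}).$$

*Proof.* (a) Vertices outside the support of $\nu_s$ are blind. So it suffices to represent $G$ on that support. For the first sort of move, use the edge $\{x,x^\circ\}$, on which $G$ is constant. For the second sort, use the edge from $\emptyset$ to $\{+\}$ minus the edge from $\emptyset$ to $\{-\}$. For the third sort, $G(x)=0$.

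(b) Give $[x]-[x^\circ]$ the mass of the subtree rooted at $x$. Give the second sort of move the coefficient $\alpha_*=p(A_+)=p(A_-)$. Give $[\emptyset]$ the coefficient $p(\emptyset)+\alpha_*$, and every other $[x]$ the coefficient $p(x)$. Zero measures get coefficient zero.

The sum is $p$. The difference $L(x)-p(x)$ is twice the mass of the proper descendants of $x$ when $x\in A$. It is $2\alpha_*$ at $\emptyset$, and zero elsewhere. In each case, only strict supersets of $x$ contribute. ∎

**Proof of Prop. 4.3.**

**The skeleton.** Add to $H$ two new sites $w,v$. Also add $R$ *selector* sensors, each with a new block of slots. Each selector reads $w$, $v$, and all sites of $H$, including the own sites. Let $\mathbf S$ be the vector of selector values. Let $\mathbf x^*$ consist of $m+R$ ones followed by $m+R$ zeros. Choose $d$ large enough for all these slots.

The skeleton $\rho$ is the disjoint union of three groups of blocks.

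1. For each $s$ and each cell $C$ blind to $s$, take a copy of the structure just described. If $C$ is an edge, delete the sensor whose coordinate varies on $C$, but keep its sites. Put an outcome at $w$. The event $\{\mathbf S=s,\mathbf X\in C\}$ prescribes a value for each remaining sensor. Feed each of them into a separate slot where $\mathbf x^*$ has that value.
2. For $i=0,1$, take a sensor of kind $\mathsf h_i$ and an outcome at its first site. Feed the sensor into the first slot.
3. For each $l$, take an isolated sensor of kind $\mathsf t_l$.

In groups 1 and 2, fill the rest of the first $2(m+R)$ slots with *pads*, which are sensors of kind $\mathsf c$ on fresh sites.

Let $y(w)$ be the probability that an outcome equals 1, given parent values $\mathbf x^*$ and site value $w$. The query is $P(o.Y=1\mid do(\mathbf x^*))$ for any outcome $o$. Thus $Q=\int y$.

**Identifiability.** Take any consistent RSCM with a positive distribution. Then $0<\pi<1$. The distribution determines $\pi$ and the numbers $\int f_{\mathsf t_l}$. It also determines $\Delta$, by (6) applied to a block whose cell is a vertex.

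Sensors have no endogenous parents, so deleting one does not affect the others. In block $(s,C)$, consider the probability that $Y=1$ and the parents equal $\mathbf x^*$. Dividing by the probability of the required pad values gives
$$\mathbb E\big[y(w)\,\mathbb 1[\mathbf S=s]\,\mathbb 1_C(\mathbf X)\big].$$
Combine these numbers using Lemma B.3(a), and sum over $s$. The distribution therefore determines $\mathbb E[y(w)G(\mathbf X)]$. Since $\mathbf X$ is independent of $w$, this equals $Q\,\pi^2(1-\pi)^N\Delta$. If $\Delta\ne0$, it determines $Q$.

Suppose $\Delta=0$. In the same way, group 2 determines
$$a_i=\iint y(w)f_{\mathsf h_i}(w,v)\,dv\,dw.$$
Lemma B.2(a) applies, with $\eta=2\pi$ and $t$ determined by the distribution. Integrating (2) against $y$ gives
$$Q=\frac{(1-\beta)a_0+\beta a_1}{\delta\eta},\qquad\beta=\beta(\varphi(t)).$$
So $Q$ is determined in both cases.

**The family $P_t$.** Let $t\in[0,1]^j$. Draw bits for the patterns $H_i$ independently from the laws $\lambda_{i,t}$, and draw fair bits for the switches. Let each sensor whose bit is 1 fire independently with probability $\eta$. Call the resulting law $p_t$. Lemma B.2(b) and the calculation behind (6) give $\mathbb E_{p_t}G=0$.

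By compactness, the probability that all bits are 1 is at least some $c_0>0$, independent of $t$ and $\eta$. Hence
$$p_t(x)\ge c_0\eta^{|x|}(1-\eta)^m,\qquad p_t(\{x':x'\supsetneq x\})\le m\eta^{|x|+1}.$$
The skeleton does not depend on $\eta$. We may therefore fix a rational $\eta\in(0,1)$ with $m\eta\le\delta c_0(1-\eta)^m$. Lemma B.3(b) then gives $L(x)\le(1+2\delta)p_t(x)$, so $(1-2\delta)L(x)<p_t(x)$. Define
$$q_t(s,x)=(1-2\delta)\,\alpha_s|\nu_s(x)|+2^{-R}\big(p_t(x)-(1-2\delta)L(x)\big).$$
This is a strictly positive law whose $x$-marginal is $p_t$.

Under $P_t$, the blocks are independent and pads fire independently with probability $\eta/2$. The remaining variables are distributed as follows.

- In group 1, the sensors other than pads follow the corresponding marginal of $q_t$. The outcome is an independent fair bit.
- In group 2, the sensor fires with probability $\delta\eta$. The outcome is fair unless its parents equal $\mathbf x^*$. In that case it has mean $\delta$ for $i=0$, and $1-\delta$ for $i=1$.
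- In group 3, sensor $l$ fires with probability $\eta(1+t_l)/2$.

Thus $P_t$ is strictly positive, and its entries are rational polynomials in $t$. Group 3 gives the last sentence of Thm. 3.3.

Any RSCM that induces $P_t$ has $\pi=\eta/2$, and has $\Delta=0$ by (6). So $P_t\in\mathcal P$ implies $t\in\operatorname{dom}\varphi$, by Lemma B.2(a).

**Realizing $P_t$.** Let $t\in\operatorname{dom}\varphi$ and $\beta=\beta(\varphi(t))$. Take the functions $b_{\mathsf k}$ of Lemma B.2(c). Let a sensor of kind $\mathsf k$ fire exactly when $b_{\mathsf k}=1$ and its own site has value less than $\eta$. Then $\mathbf X$ has law $p_t$, and it is a function of sites that the selectors read.

Put $B=\mathbb 1[w<\beta]$. Consider the joint law
$$\Pr(\mathbf S=s,\mathbf X=x,B=b)=\tfrac12q_t(s,x)+(2b-1)(\beta-\tfrac12)\,\alpha_s\nu_s(x).\tag{7}$$
It is nonnegative, because $|\beta-\frac12|\le\frac12(1-2\delta)$. Summing over $s$ gives $\beta p_t(x)$ for $b=1$, and $(1-\beta)p_t(x)$ for $b=0$. This is the actual law of $(\mathbf X,B)$.

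The selectors can therefore realize (7). Each computes $(\mathbf X,B)$, samples the same $\mathbf S$ from its conditional law by thresholding $v$, and outputs its own coordinate. Sensors with any other set of occupied slots output 0.

An outcome whose parents equal $\mathbf x^*$ outputs $B$, flipped by private noise with probability $\delta$. In every other case it outputs a private fair bit.

We now check the observed law. Summing (7) over $b$ gives $q_t$. In block $(s,C)$ we have $\nu_s(C)=0$, so $B$ is fair given $\{\mathbf S=s,\mathbf X\in C\}$. The outcome is thus fair given every configuration of the sensors. In group 2, the sensor fires with probability $\delta\eta$, and firing implies $B=i$. Group 3 is immediate.

So the model induces $P_t$. By (1),
$$Q=\delta+(1-2\delta)\beta=\varepsilon+(1-2\varepsilon)\varphi(t).$$

**Counting states.** Suppose the solution has $k$ steps and at most $k$ values per unknown. The mechanisms above use site values only through comparisons with cut points. These are the endpoints of the steps, two cut points for each value of each unknown, and a bounded number of others. Replacing a site value by the interval that contains it gives $O(k)$ states. ∎

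### B.3 Proofs for Sec. 5

**Proof of Prop. 5.1.** Only finitely many parent configurations occur in the given skeletons. Objects have independent noise. So $P$ and $Q$ are polynomials in the joint laws of the response functions of one object of each type.

Group the exogenous variables of a type by the set of attributes that read them. Apply Carathéodory's theorem to one group at a time. This replaces each group by a variable with a bounded number of values, without changing the joint law (Rosset et al., 2018; Zhang et al., 2022). Thus $P$ and $Q$ are polynomial on a finite disjoint union of products of simplices. By the Tarski–Seidenberg theorem, the formula is semialgebraic.

We use Łojasiewicz's inequality (Bochnak et al., 1998, Sec. 2.6). It concerns continuous semialgebraic functions $f,g$ on a compact semialgebraic set. If $f=0$ implies $g=0$, then $|g|\le C|f|^{b}$ for some $b,C>0$.

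Apply it to pairs of models whose source probabilities are at least $\gamma$. By identifiability, $|Q-Q'|\le C\|P-P'\|^b$. Choose a model in this class whose law is nearest to the empirical law. Its query has error $O_P(n^{-b/2})$. ∎

**Proof of Thm. 5.2.** (1) A $k$-state model is described by $\mathrm{poly}(k)$ probabilities. In these parameters, $P$ and $Q$ are polynomials of bounded degree, with integer coefficients of magnitude $\mathrm{poly}(k)$.

We use Thm. 1 of Jeronimo et al. (2013). Consider a set in $\mathbb R^D$, with $D\ge2$, given by $r$ polynomial equations and weak inequalities, together with an objective polynomial. Suppose all these polynomials have integer coefficients of magnitude at most $\Lambda$, and degree at most an even number $e$. Then the minimum of the objective on a compact connected component is zero or has magnitude at least
$$\big(2^{4-D/2}\max(\Lambda,2D+2r)\,e^D\big)^{-D2^De^D}.$$

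Apply this to $\|P-P'\|_2^2$ on the compact set of pairs of models in the class with $Q-Q'\ge\zeta$. By identifiability, the objective never vanishes there. So $|Q-Q'|\ge\zeta$ implies $\|P-P'\|_2\ge\lambda$, for some $\lambda=2^{-2^{\mathrm{poly}(k)}}$.

The empirical law satisfies $\mathbb E\|\hat P-P\|_2^2\le1/n$. For $n\ge12/\lambda^2$, its distance from $P$ is less than $\lambda/2$ with probability at least $\frac23$. A nearest model in the class then has query error less than $\zeta$.

(2) Take Boolean unary unknowns $Z,F,B$, Boolean binary unknowns $S,K$, unary unknowns $M,V$, and nullary unknowns $t,z,q$. Impose
$$q=C_4(K),\qquad\int Z=q,\qquad\int S(u,v)\,dv=q(1-F(u)).$$
Also impose the following implications, each written as products equal to zero.

- If $Z(u)=1$, then $V(u)=\frac12$ and $B(u)=0$.
- If $S(u,v)=1$, then $V(v)=V(u)^2$, $B(v)=1-B(u)$, and $M(v)=M(u)+q$.
- If $F(u)=1$, then $V(u)=t$ and $B(u)=z$.

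Consider a solution. By Lemma B.1, $q>0$. Call $u$ *typical* if the unary equations hold at $u$ and the binary ones hold at $(u,v)$ for almost every $v$. Almost every point is typical.

Start at a typical point with $Z=1$. While $F=0$, move to a typical $S$-successor at which the binary equations hold. This is possible because the successors have measure $q$. Each move raises $M$ by $q$, and $M\le1$, so the walk stops after some number $\ell$ of moves. Then
$$t=2^{-2^\ell},\qquad z=\ell\bmod2.$$

Conversely, given $\ell$, let $k$ be the least power of two that exceeds $\max(\ell,1)$. Use $k$ equal steps, numbered from 0. Take $q=1/k$, and take $K$ from Lemma B.1. Let $Z$ mark step 0, let $F$ mark the steps $i\ge\ell$, and let $S$ join step $i$ to step $i+1$ for $i<\ell$. On step $i$, with $i'=\min(i,\ell)$, put
$$M=i'/k,\qquad V=2^{-2^{i'}},\qquad B=i'\bmod2.$$
This is a solution. So the system defines the graph of $\varphi(2^{-2^\ell})=\ell\bmod2$.

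Apply Prop. 4.3 with $\varepsilon=0.01$. Let $\gamma>0$ be a lower bound on all entries of $P_t$ for $t\in[0,1]$. The models for $\ell$ and $\ell+1$ have $O(\ell)$ site states, and their effects differ by 0.98. Since $P_t$ is polynomial in $t$, their laws have total variation distance at most $C\,2^{-2^\ell}$.

An estimator with error at most 0.48 distinguishes these two models with probability at least $\frac23$. This requires $nC\,2^{-2^\ell}\ge\frac13$. Taking $\ell$ to be a small constant multiple of the allowed number of states proves the bound. ∎

## C. Frequently Asked Questions

**Q1. Do these results contradict the completeness theorem of EB?**

**Answer.** No. That theorem assumes $\rho$-Markovianity and exact input distributions, and Prop. 5.1 supports estimation in its setting. Cor. 3.4 shows that no finite-sample method is consistent for all identifiable queries once $\rho$-Markovianity is dropped.

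**Q2. Are the difficult distributions typical?**

**Answer.** No. They satisfy the polynomial equation $\Delta=0$, and away from it our formula is rational. They are strictly positive, so the usual positivity assumption does not exclude them.

**Q3. How large are the examples?**

**Answer.** The number of slots and the skeleton depend on $\varphi$ and $\varepsilon$. They are finite but enormous, and the positivity constant $\gamma$ is correspondingly small. We do not know whether Thm. 3.3 holds when every object reads at most two shared confounders.
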